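# Residual bounds with sharp prefactors for Galerkin projection of linear systems with tensor product structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Galerkin projection onto tensor products of rational Krylov subspaces for linear systems whose matrix is a Kronecker sum. Each subspace has a pole at infinity, and the fields of values of the coefficients lie in compact convex sets whose sum avoids the origin. In the residual bound of Beckermann, Kressner and Tobler, we replace the factor involving a global condition number by an explicit conformal weight. The new bound is never larger and also covers block right-hand sides. It rests on an estimate for one shifted system that holds for nonnormal matrices and is attained, for any prescribed poles, when the set is a real interval and the shift is real. For Hermitian positive definite problems we also replace the sum over the $d$ directions by a maximum. For extended Krylov subspaces of dimension at least $2+\kappa^{1/4}/2$, the prefactor drops from order $\sqrt{d\kappa}$ to order $\kappa^{1/4}$ when all coefficients have the same spectral interval, with condition number $\kappa$.

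**Key words.** Kronecker sum, Sylvester equation, Galerkin projection, rational Krylov subspaces, field of values.

**AMS subject classifications.** 15A24, 65F10.

## 1 Introduction

We consider the linear system

$$\mathcal Ax=c,\qquad \mathcal A=\sum_{\mu=1}^d I\otimes\cdots\otimes I\otimes A_\mu\otimes I\otimes\cdots\otimes I,\tag{1}$$

where $d\ge2$ and $A_\mu\in\mathbb C^{n_\mu\times n_\mu}$ acts in the $\mu$th direction. For $d=2$ this is a Sylvester equation, and larger $d$ arises from separable partial differential equations. Given matrices $V_\mu$ with orthonormal columns, the Galerkin method selects $\widetilde x$ in the span of $\mathcal V=V_d\otimes\cdots\otimes V_1$ such that the residual $r=c-\mathcal A\widetilde x$ satisfies $\mathcal V^*r=0$.

Convergence for polynomial and rational Krylov subspaces was studied in [2, 10, 12, 18] for $d=2$, and in [13] for general $d$. Building on [2], Beckermann, Kressner and Tobler [3, Theorem 3.2] proved the following for $c=c_d\otimes\cdots\otimes c_1$, provided that the field of values $W(\mathcal A)$ does not contain $0$:

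$$\|r\|\le C_{\rm Cr}\|c\|\Big(\sum_{\mu=1}^d\Big(\frac{2(1+g_0)\gamma_\mu}{1-\gamma_\mu}\Big)^2\Big)^{1/2},\qquad g_0=\frac{\|\mathcal A\|}{\operatorname{dist}(0,W(\mathcal A))}.\tag{2}$$

Here $C_{\rm Cr}$ is Crouzeix's constant, and $\gamma_\mu$ is the maximum over a set $F_\mu$ of a function $u_\mu$ determined by $W(A_\mu)$ and the poles. For Hermitian positive definite coefficients and poles closed under conjugation, they obtained

$$\|r\|\le2\|c\|\sqrt{\frac{\lambda_{\max}(\mathcal A)}{\lambda_{\min}(\mathcal A)}}\Big(\sum_{\mu=1}^d\gamma_\mu^2\Big)^{1/2}.\tag{3}$$

Since then, residual representations for block subspaces have been derived and used for pole selection [5, 6], and block error bounds involving resolvent norms have been given [19]. For a single Hermitian positive definite matrix, sharp comparisons of the Lanczos method with best approximation appear in [7]. Crouzeix's constant was reduced to $1+\sqrt2$ in [8] and to $2$ in the preprints [11, 14, 15]. To our knowledge, (2) with $C_{\rm Cr}=2$ and (3) are the best available residual bounds for (1) in terms of fields of values.

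Our main result, Theorem 3.3, states under the same hypotheses that

$$\|r\|\le C_{\rm Cr}\|c\|\Big(\sum_{\mu=1}^d\eta_\mu^2\Big)^{1/2},\qquad \eta_\mu=\max_{z\in F_\mu}\frac{2u_\mu(z)}{1-|\phi_\mu(z)|^{-2}},\tag{4}$$

where $\phi_\mu$ is the exterior conformal map of $W(A_\mu)$. The factor $C_{\rm Cr}$ is absent in the Hermitian case. The theorem allows block right-hand sides and any subspaces that contain the rational Krylov subspaces.

The estimate (4) implies both (2) and (3). The exponential rate is unchanged, and it cannot be improved in general. The gain is in the prefactor: for a convection–diffusion problem with mesh size $h$, for instance, it falls from order $h^{-2}$ to order $h^{-1}$. In the Hermitian positive definite case, Theorem 3.5 adds a bound with no sum over $\mu$. For standard Krylov subspaces with effective condition numbers at least $2$, that bound is within a factor $2\sqrt2$ of the worst case in every dimension.

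The decomposition of the residual is taken from [2, 3]. The positivity property behind our analysis is also known [1, 4, 9, 17]. The new step is to impose Galerkin orthogonality inside a unitary dilation, instead of estimating the norms of $\mathcal A$ and of the projected inverse separately.

Section 2 reduces the problem to shifted systems, and Section 3 proves the bounds. Section 4 evaluates them in examples. Section 5 constructs problems for which they are attained.

## 2 Galerkin projection on tensor product subspaces

All norms are Euclidean or spectral. Let $E_\mu\supset W(A_\mu)$ be compact convex sets, each containing more than one point. We assume throughout that

$$\delta:=\operatorname{dist}(0,E_1+\cdots+E_d)>0.\tag{5}$$

The set $F_\mu:=-\sum_{\nu\ne\mu}E_\nu$ then has distance $\delta$ from $E_\mu$. We also assume that

$$c\in\operatorname{span}(C_d\otimes\cdots\otimes C_1),\qquad\operatorname{span}C_\mu\subset\operatorname{span}V_\mu,\tag{6}$$

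for matrices $C_\mu$ with orthonormal columns. Put

$$\widetilde A_\mu=V_\mu^*A_\mu V_\mu,\qquad G_\mu=A_\mu V_\mu-V_\mu\widetilde A_\mu,\qquad\widetilde c=\mathcal V^*c.$$

The field of values of a Kronecker sum is the sum of the fields of values of its coefficients. Hence (5) makes the projected system $\mathcal V^*\mathcal A\mathcal Vy=\widetilde c$ uniquely solvable. Let $B_\mu$ be the Kronecker sum of the $\widetilde A_\nu$ with $\nu\neq\mu$, so that $W(-B_\mu)\subset F_\mu$.

For $z\notin E_\mu$, the Galerkin residual of the shifted system $(zI-A_\mu)X=C_\mu$ is

$$S_\mu(z):=C_\mu-(zI-A_\mu)V_\mu(zI-\widetilde A_\mu)^{-1}V_\mu^*C_\mu=G_\mu(zI-\widetilde A_\mu)^{-1}V_\mu^*C_\mu.\tag{7}$$

For a matrix-valued analytic function $S=(S_{ij})$ we write $S[M]=\sum_{i,j}S_{ij}(M)\otimes e_ie_j^T$. The following is a form of [3, Propositions 2.3 and 2.4]; see [5] for the block case.

**Proposition 2.1.** *Let $\widetilde c^{(\mu)}$ be $\widetilde c$ reordered so that direction $\mu$ is the last Kronecker factor, and let*

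$$r^{(\mu)}=-(I\otimes G_\mu)(I\otimes\widetilde A_\mu+B_\mu\otimes I)^{-1}\widetilde c^{(\mu)}.\tag{8}$$

*Then $\|r\|^2=\sum_\mu\|r^{(\mu)}\|^2$. Moreover, $r^{(\mu)}=S_\mu[-B_\mu]\,\overline c_\mu$ for a vector $\overline c_\mu$ with $\|\overline c_\mu\|=\|c\|$.*

*Proof.* Inserting $A_\mu V_\mu=V_\mu\widetilde A_\mu+G_\mu$ and $c=\mathcal V\widetilde c$ gives

$$r=-\sum_\mu(V_d\otimes\cdots\otimes V_{\mu+1}\otimes G_\mu\otimes V_{\mu-1}\otimes\cdots\otimes V_1)\,y.$$

The summands are orthogonal because $V_\mu^*G_\mu=0$, and the $\mu$th has norm $\|r^{(\mu)}\|$. By (6), $V_\mu^*C_\mu$ has orthonormal columns, and $\widetilde c^{(\mu)}=(I\otimes V_\mu^*C_\mu)\overline c_\mu$ with $\|\overline c_\mu\|=\|c\|$. Comparing (8) with (7) finishes the proof. □

## 3 Rational Krylov subspace projection

We first treat one direction and omit the index $\mu$. Let $\psi(w)=\tau w+O(1)$, with $\tau>0$, map $\{|w|>1\}$ conformally onto $\mathbb C\setminus E$, and let $\phi=\psi^{-1}$. The number $\tau$ is the capacity of $E$.

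Fix poles $z_1=\infty$ and $z_2,\dots,z_k\in\overline{\mathbb C}\setminus E$. Let $Q(x)=\prod_{z_j\ne\infty}(x-z_j)$, and let $\mathcal P_m$ denote the polynomials of degree at most $m$. The rational Krylov subspace $\mathcal K(A,C)$ is spanned by the columns of all $R(A)C$ with $R\in\mathcal P_{k-1}/Q$.

With $a_j=1/\phi(z_j)$, define

$$b(\zeta)=\prod_{j=2}^k\frac{\zeta-\overline{a_j}}{1-a_j\zeta},\qquad\rho(z)=\frac1{|\phi(z)|},\qquad v(z)=\frac1{|b(\phi(z))|},\qquad u(z)=\rho(z)v(z).$$

The function $b$ is unimodular on the unit circle and has the poles $\phi(z_2),\dots,\phi(z_k)$. In terms of the Green function $g$ of $\overline{\mathbb C}\setminus E$, we have $u(z)=\exp(-\sum_{j=1}^kg(z,z_j))$, as in [3]. Poles inside $E$ contribute nothing to $u$. They may be dropped, because our results allow subspaces larger than $\mathcal K(A,C)$.

The next lemma is a dilation form of known properties of the Faber transform [1, 4, 17].

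**Lemma 3.1.** *Let $W(A)\subset E$. There are a unitary operator $U$ on a Hilbert space and an isometry $J$ into that space such that*

$$\Phi(w):=w\psi'(w)\,(\psi(w)I-A)^{-1}=J^*(wI+U)(wI-U)^{-1}J,\qquad|w|>1.\tag{9}$$

*If $h$ is a rational function whose poles in $\overline{\mathbb C}$, counted with multiplicity, are among those of $b$, then $J^*h(U)J=R(A)$ for some $R\in\mathcal P_{k-1}/Q$.*

*Proof.* Let $x\in E$. Since $E$ is convex, $\zeta\mapsto1/(\psi(1/\zeta)-x)$ maps the unit disk conformally onto a domain that is starlike about $0$. The criterion for starlikeness [16, Chapter 2] gives

$$\operatorname{Re}\frac{w\psi'(w)}{\psi(w)-x}>0.$$

For a unit vector $y$ and $y'=(\psi(w)I-A)y$, we have $y'^*\Phi(w)y'=w\psi'(w)\overline{(\psi(w)-y^*Ay)}$, which therefore has positive real part. Thus $\Phi$ has positive Hermitian part. It is analytic in $|w|>1$ with $\Phi(\infty)=I$, so the theorems of Herglotz and Naimark yield (9).

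By partial fractions, it suffices to prove the second claim for $h=\zeta^l$ and for $h=(\phi(z_j)-\zeta)^{-l}$. Here $l$ is at most the multiplicity of $\infty$ or of $z_j$, respectively, among $z_2,\dots,z_k$.

In the first case, expanding (9) at infinity shows that $J^*U^lJ$ is a polynomial in $A$ of degree at most $l$. In the second case, differentiate the identity $J^*(wI-U)^{-1}J=(\Phi(w)+I)/(2w)$ a total of $l-1$ times at $w=\phi(z_j)$. This expresses $J^*h(U)J$ as a linear combination of $(z_jI-A)^{-i}$, $0\le i\le l$. All these functions of $A$ come from $\mathcal P_{k-1}/Q$. □

**Proposition 3.2.** *Let $W(A)\subset E$, let $V$ have orthonormal columns with $\operatorname{span}V\supset\mathcal K(A,c)$, and let $z\in\mathbb C\setminus E$. Then the Galerkin residual $s=c-(zI-A)V(zI-V^*AV)^{-1}V^*c$ satisfies*

$$\|s\|\le\frac{2u(z)}{1-\rho(z)^2}\,\|c\|.\tag{10}$$

*Proof.* We may assume that $s\ne0$ and, by continuity, that $z$ is not one of the poles. Put $w=\phi(z)$, $\rho=\rho(z)$ and $N=(wI+U)(wI-U)^{-1}$.

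The residual $s$ is orthogonal to $\operatorname{span}V$. We use this for three vectors in that subspace. The first is $\Phi(w)(c-s)$, which is a multiple of the Galerkin solution. Hence

$$s^*\Phi(w)s=s^*\Phi(w)c.$$

The second is $J^*h(U)Jc$, where

$$h(\zeta)=\frac{w+\zeta}{w-\zeta}\Big(1-\frac{b(\zeta)}{b(w)}\Big).$$

Lemma 3.1 applies to $h$ because its singularity at $\zeta=w$ is removable. Hence

$$s^*\Phi(w)c=b(w)^{-1}s^*J^*N\,b(U)Jc.$$

The third is $J^*b(U)Jc$. It shows that the unit vectors $e=Js/\|s\|$ and $e'=b(U)Jc/\|c\|$ are orthogonal. With $a=e^*Ne$, the two identities above give

$$|a|\,\|s\|=v(z)\,|e^*Ne'|\,\|c\|.\tag{11}$$

Now set $m=(1+\rho^2)/(1-\rho^2)$ and $\ell=2\rho/(1-\rho^2)$, so that $m^2-\ell^2=1$. The identity

$$\frac{w+\zeta}{w-\zeta}-m=\frac{2w}{|w|^2-1}\cdot\frac{\overline w\zeta-1}{w-\zeta}$$

shows that $(N-mI)/\ell$ is unitary. In particular $|a|\ge m-\ell>0$. Bessel's inequality, applied to the vector $(N-mI)^*e$ and the orthonormal pair $e,e'$, yields

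$$|e^*Ne'|^2\le\ell^2-|a-m|^2=\ell^2|a|^2-|ma-1|^2\le\ell^2|a|^2.$$

Inserting this into (11) gives $\|s\|\le\ell\,v(z)\|c\|$, which is (10). □

We now restore the index $\mu$ and define

$$\gamma_\mu=\max_{z\in F_\mu}u_\mu(z),\qquad\eta_\mu=\max_{z\in F_\mu}\frac{2u_\mu(z)}{1-\rho_\mu(z)^2}.$$

Let $C_{\rm Cr}$ be the least constant such that

$$\|S[M]\|\le C_{\rm Cr}\max_{z\in W(M)}\|S(z)\|$$

for all square matrices $M$ and all matrix-valued functions $S$ analytic near $W(M)$. Crouzeix and Palencia [8] proved $C_{\rm Cr}\le1+\sqrt2$. The value $2$ is established in [11, 14] for scalar $S$ and in [15] for matrix-valued $S$.

**Theorem 3.3.** *Assume (5) and (6), and let $\operatorname{span}V_\mu\supset\mathcal K(A_\mu,C_\mu)$ for every $\mu$. Then*

$$\|r\|\le C_{\rm Cr}\,\|c\|\Big(\sum_{\mu=1}^d\eta_\mu^2\Big)^{1/2}.\tag{12}$$

*If all $\widetilde A_\mu$ are normal, in particular if all $A_\mu$ are Hermitian, then $C_{\rm Cr}$ may be replaced by $1$.*

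*Proof.* Apply Proposition 3.2 to every unit vector in $\operatorname{span}C_\mu$. This gives $\|S_\mu(z)\|\le\eta_\mu$ on $F_\mu\supset W(-B_\mu)$, and so $\|S_\mu[-B_\mu]\|\le C_{\rm Cr}\eta_\mu$. If the $\widetilde A_\nu$ are normal, then so is $B_\mu$, and unitary diagonalization gives $\|S_\mu[-B_\mu]\|\le\eta_\mu$. Proposition 2.1 now yields (12). □

In the setting of [3], $C_\mu$ is one column and $\operatorname{span}V_\mu=\mathcal K(A_\mu,C_\mu)$. Then $G_\mu$ has rank at most one, since $\mathcal P_{k_\mu-1}$ has codimension one in $\mathcal P_{k_\mu}$. Thus $S_\mu$ is a fixed vector times a scalar function, and only the scalar Crouzeix inequality is needed.

The following corollary shows that (12) implies (2). The denominators $1-\gamma_\mu$ disappear, and $g_0$ is shared among the directions instead of being charged to each of them.

**Corollary 3.4.** *Let $E_\mu=W(A_\mu)$ and $g_\mu=\tau_\mu/\delta$. Then*

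$$\eta_\mu\le2(1+g_\mu)\gamma_\mu,\qquad g_1+\cdots+g_d\le g_0.$$

*Proof.* For a convex set, the function $1+w\psi''(w)/\psi'(w)=1+O(w^{-2})$ has positive real part in $|w|>1$ [16, Chapter 2]. By Schwarz's lemma, its real part is at least $(t^2-1)/(t^2+1)$ on $|w|=t$. Equivalently,

$$t\,\partial_t\log|\psi'(te^{\mathrm i\theta})|\ge-\frac2{t^2+1}.$$

Integration to infinity gives the classical estimate $|\psi'(w)|\le\tau(1+|w|^{-2})$. A second radial integration gives $\operatorname{dist}(z,E)\le\tau(1/\rho(z)-\rho(z))$. On $F_\mu$ we therefore have $\rho_\mu/(1-\rho_\mu^2)\le g_\mu$, and hence $1/(1-\rho_\mu^2)\le1+g_\mu$.

The function $\sum_\mu\psi_\mu(w)/w$ is analytic in $|w|>1$ and equals $\sum_\mu\tau_\mu$ at infinity. Its limiting values on $|w|=1$ have modulus at most $\|\mathcal A\|$, because $\sum_\mu E_\mu=W(\mathcal A)$. The maximum principle gives $\sum_\mu\tau_\mu\le\|\mathcal A\|$. □

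We turn to Hermitian coefficients, with $E_\mu=[\alpha_\mu,\beta_\mu]$ and $\delta=\sum_\mu\alpha_\mu>0$. Put $\Lambda=\sum_\mu\beta_\mu$. Following [3], we use the effective condition numbers

$$\kappa_{L,\mu}=\frac{\Lambda}{\Lambda-\beta_\mu+\alpha_\mu},\qquad\kappa_{R,\mu}=1+\frac{\beta_\mu-\alpha_\mu}\delta$$

and the variable $f=\sqrt{(z-\beta_\mu)/(z-\alpha_\mu)}$. As $z$ runs through $F_\mu$, this variable runs through $I_\mu=[\sqrt{\kappa_{L,\mu}},\sqrt{\kappa_{R,\mu}}]$. If $\theta_{\mu,j}$ is the value of $f$ at the pole $z_{\mu,j}$, with positive real part, then

$$\rho_\mu=\frac{f-1}{f+1},\qquad v_\mu=\prod_{j=2}^{k_\mu}\Big|\frac{f-\theta_{\mu,j}}{f+\theta_{\mu,j}}\Big|,\qquad\eta_\mu=\max_{f\in I_\mu}\frac{(f+1)^2}{2f}\,u_\mu.\tag{13}$$

Since $(f+1)^2/(2f)<2f\le2\sqrt{\Lambda/\delta}$, Theorem 3.3 also implies (3), without any symmetry assumption on the poles. The next theorem removes the sum over the directions.

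**Theorem 3.5.** *Under the hypotheses of Theorem 3.3, let all $A_\mu$ be Hermitian, with $E_\mu=[\alpha_\mu,\beta_\mu]$ and $\sum_\mu\alpha_\mu>0$. Then*

$$\|r\|\le\|c\|\max_{1\le\mu\le d}\xi_\mu,\qquad\xi_\mu:=\max_{f\in I_\mu}\ \min\Big\{\sqrt{\kappa_{R,\mu}-1},\ 2\sqrt{f^2-1}\Big\}\,v_\mu.\tag{14}$$

*Proof.* We begin with one direction and omit $\mu$. From $(\beta I-A)(A-\alpha I)\succeq0$ we get

$$G^*G=V^*A^2V-\widetilde A^2\preceq(\beta I-\widetilde A)(\widetilde A-\alpha I)\preceq(\beta-\alpha)(\widetilde A-\alpha I).\tag{15}$$

Here $\psi(w)=\frac{\alpha+\beta}2+\frac{\beta-\alpha}4(w+1/w)$. Thus $R(\psi(w))=\frac12(b(w)+b(1/w))$ defines a Chebyshev–Markov type function $R\in\mathcal P_{k-1}/Q$ with $|R|\le1$ on $E$. For real $w$ we have $b(1/w)=b(w)/|b(w)|^2$. Hence $|R(z)|\ge1/(2v(z))$ for real $z\notin E$.

Let $c'\in\operatorname{span}C$ and $c''=Q(A)^{-1}c'$. The vectors $A^ic''$ with $i\le k-1$ lie in $\operatorname{span}V$. By induction, $p(A)c''=Vp(\widetilde A)V^*c''$ for all $p\in\mathcal P_{k-1}$. In particular, $V^*c'=Q(\widetilde A)V^*c''$. For $p\in\mathcal P_{k-2}$ it follows that

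$$G\,(p/Q)(\widetilde A)V^*c'=(I-VV^*)Ap(A)c''=0.$$

If $z$ is not a pole, then $x\mapsto(R(z)-R(x))/(z-x)$ belongs to $\mathcal P_{k-2}/Q$. Therefore

$$G(zI-\widetilde A)^{-1}V^*c'=R(z)^{-1}\,G(zI-\widetilde A)^{-1}R(\widetilde A)V^*c'.$$

Combining this with (15) gives, for real $z\notin E$,

$$\|G(zI-\widetilde A)^{-1}V^*c'\|^2\le4(\beta-\alpha)v(z)^2\,\big\|(\widetilde A-\alpha I)^{1/2}(zI-\widetilde A)^{-1}V^*c'\big\|^2.\tag{16}$$

By continuity, (16) holds at the poles as well.

Now choose the bases so that every $\widetilde A_\mu$ is diagonal. An entry $\widetilde c_{\mathbf i}$ of $\widetilde c$ then corresponds to a tuple $(t_1,\dots,t_d)$ of eigenvalues, with sum $\lambda\ge\delta$. Applying (16) to each block of (8) yields

$$\|r^{(\mu)}\|^2\le\sum_{\mathbf i}4(\beta_\mu-\alpha_\mu)\,v_\mu(t_\mu-\lambda)^2\,\frac{t_\mu-\alpha_\mu}{\lambda^2}\,|\widetilde c_{\mathbf i}|^2.$$

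Entries with $\lambda=\delta$ contribute zero. For the others, the point $z=t_\mu-\lambda\in F_\mu$ satisfies $0<\alpha_\mu-z\le\lambda$, so

$$\frac{\lambda-\delta}{\lambda^2}\le\min\Big\{\frac1{4\delta},\frac1{\alpha_\mu-z}\Big\}.$$

Since $(\beta_\mu-\alpha_\mu)/(\alpha_\mu-z)=f^2-1$, we obtain

$$\|r^{(\mu)}\|^2\le\xi_\mu^2\sum_{\mathbf i:\,\lambda>\delta}\frac{t_\mu-\alpha_\mu}{\lambda-\delta}\,|\widetilde c_{\mathbf i}|^2.$$

For each $\mathbf i$, the weights $(t_\mu-\alpha_\mu)/(\lambda-\delta)$ are nonnegative and sum to one over $\mu$. Summing over $\mu$ proves (14). □

## 4 Application to specific examples

In the two corollaries below, the hypotheses of Theorem 3.5 hold, all $\alpha_\mu$ are positive, and $\kappa_\mu=\beta_\mu/\alpha_\mu$.

**Corollary 4.1.** *For standard Krylov subspaces, where all poles are infinite, put $\sigma_\mu=(\sqrt{\kappa_{R,\mu}}-1)/(\sqrt{\kappa_{R,\mu}}+1)$. Then*

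$$\eta_\mu=\frac{\kappa_{R,\mu}-1}{2\sqrt{\kappa_{R,\mu}}}\,\sigma_\mu^{k_\mu-1},\qquad\xi_\mu=\sqrt{\kappa_{R,\mu}-1}\;\sigma_\mu^{k_\mu-1}.$$

*Proof.* All $\theta_{\mu,j}$ equal $1$, so the functions maximized in (13) and (14) increase with $f$. □

Suppose that all intervals and all $k_\mu$ coincide. Then the bounds for $\|r\|/\|c\|$ given by (3) and (14) are, respectively,

$$2\sqrt{d\kappa}\;\sigma^k\qquad\text{and}\qquad\sqrt{\frac{\kappa-1}d}\;\sigma^{k-1}.$$

For $d\le\kappa-1$ we have $\sigma\ge3-2\sqrt2$, so the first exceeds the second by a factor of at least $d/3$.

For extended Krylov subspaces, the maximum of $u_\mu$ is typically attained where the weight in (13) is much smaller than $\sqrt{\kappa_\mu}$. This changes the exponent of the condition number.

**Corollary 4.2.** *Let the poles alternate between $\infty$ and $0$. Put $q_\mu=\kappa_\mu^{1/4}$, and let $k_\mu\ge2+q_\mu/2$ be even. Then*

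$$\eta_\mu\le(1+q_\mu)\Big(\frac{q_\mu-1}{q_\mu+1}\Big)^{k_\mu},\qquad\xi_\mu\le4q_\mu\Big(\frac{q_\mu-1}{q_\mu+1}\Big)^{k_\mu-2}.$$

*If $q_\mu\in I_\mu$, then $\eta_\mu$ is at least half of its upper bound.*

*Proof.* Omit $\mu$ and note that $I\subset[1,q^2]$. Put $t=(f+q^2/f)/(1+q^2)$. Then $t\in[t_0,1]$, where $t_0=2q/(1+q^2)$. By (13),

$$u=T^{k/2},\qquad v\le T^{(k-2)/2},\qquad T=\frac{(f-1)(q^2-f)}{(f+1)(q^2+f)}=\frac{1-t}{1+t}.$$

The logarithmic derivative of $tT^{m/2}$ with respect to $t$ is $1/t-m/(1-t^2)$. It is nonpositive on $[t_0,1)$ for $m\ge q/2$, because $(1-t_0^2)/t_0\le q/2$. Hence

$$\frac t{t_0}\,T^{m/2}\le\Big(\frac{q-1}{q+1}\Big)^m,\qquad m\ge q/2.$$

From $f+1/f\le f+q^2/f=2qt/t_0$ we obtain

$$\frac{(f+1)^2}{2f}\le(1+q)\frac t{t_0},\qquad2\sqrt{f^2-1}\le4q\frac t{t_0}.$$

The upper bounds follow by taking $m=k$ and $m=k-2$. For the lower bound, set $f=q$ in (13). □

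**Example 4.3.** Let every $A_\mu$ be the central difference matrix of $-y''+\omega y'$ on $(0,1)$ with Dirichlet conditions, mesh size $h$ and $0\le\omega h<2$. Then

$$A_\mu=h^{-2}\big(2I-(1+\omega h/2)L-(1-\omega h/2)L^T\big),$$

where $L$ is the lower shift matrix. As $W(L)$ is the disk of radius $\cos\pi h$ about $0$, the set $W(A_\mu)$ is the ellipse with center $2h^{-2}$ and semi-axes $p_1=2h^{-2}\cos\pi h$ and $p_2=\omega h^{-1}\cos\pi h$. Moreover, $\delta=2dh^{-2}(1-\cos\pi h)$.

The level curves of $\rho_\mu$ are confocal ellipses. Its maximum $\rho$ on $F_\mu$ is therefore attained at the rightmost point, where

$$\frac1\rho=\frac{p_1+\delta+\sqrt{2p_1\delta+\delta^2+p_2^2}}{p_1+p_2}.$$

For fixed $d$ and $\omega$, and for any poles, we obtain as $h\to0$

$$\frac{\eta_\mu}{\gamma_\mu}\le\frac2{1-\rho^2}\sim\frac2{h\,(\sqrt{4d\pi^2+\omega^2}-\omega)}.$$

The corresponding factor in (2) is at least $2(1+g_0)\sim8/(\pi h)^2$.

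## 5 Extremal examples

We first show that (10) is an exact worst-case result on real intervals.

**Proposition 5.1.** *Let $E$ be a real interval, let $z\in\mathbb R\setminus E$, and let $z_2,\dots,z_k\in\overline{\mathbb C}\setminus E$ be arbitrary. There are a Hermitian matrix $A$ of order $k+1$ with $W(A)=E$ and a unit vector $c$ such that equality holds in (10) for $\operatorname{span}V=\mathcal K(A,c)$.*

*Proof.* We may take $E=[-1,1]$ and $\psi(w)=(w+1/w)/2$, and normalize $Q(x)=\prod_{j=2}^k(1+a_j^2-2a_jx)$. Put $w=\phi(z)$, which is real, and $\rho=1/|w|$. Consider

$$T(\zeta)=\zeta^{-k}(\zeta-1/w)^2\prod_{j=2}^k(\zeta-a_j)(\zeta-\overline{a_j}).$$

This Laurent polynomial has real coefficients, and $T(\zeta)-T(1/\zeta)=(\zeta-1/\zeta)\,p(\psi(\zeta))$ for some $p\in\mathcal P_{k-1}$. For $x=\cos\theta$,

$$\operatorname{Im}T(e^{\mathrm i\theta})=p(x)\sin\theta,\qquad|T(e^{\mathrm i\theta})|=2\rho\,|z-x|\,|Q(x)|.$$

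Since $T(1/w)=0$, evaluation at $\zeta=w$ gives

$$|Q(z)/p(z)|=v(z)/(1-\rho^2).\tag{17}$$

The function $T$ has winding number $k$ on the unit circle, and $T(1)>0$. By symmetry, its argument passes from $0$ to $k\pi$ as $\theta$ runs through $[0,\pi]$. Choose $0<\theta_1<\dots<\theta_k<\pi$ at which the argument equals $(l-\frac12)\pi$, $l=1,\dots,k$. With $x_l=\cos\theta_l$,

$$p(x_l)\sin\theta_l=(-1)^{l-1}\,2\rho\,|z-x_l|\,|Q(x_l)|.$$

Define

$$\chi(x)=\prod_{l=1}^k(x-x_l),\qquad m_l=\frac{Q(x_l)}{\chi'(x_l)\sin\theta_l},\qquad M=\sum_{l=1}^k|m_l|.$$

The sign of $\chi'(x_l)$ is $(-1)^{l-1}$, and all $z-x_l$ have the same sign. Lagrange interpolation therefore gives

$$\Big|\frac{p(z)}{\chi(z)}\Big|=\Big|\sum_l\frac{p(x_l)}{\chi'(x_l)(z-x_l)}\Big|=2\rho M.\tag{18}$$

Let $H=\operatorname{diag}(x_l)$ and $D=\operatorname{diag}(\sin\theta_l)$. Define unit vectors $y,e\in\mathbb C^k$ by $y_l=\sqrt{|m_l|/M}$ and $\overline{e_l}\,y_l=m_l/M$, and set

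$$A=\begin{pmatrix}H&De\\e^*D&-e^*He\end{pmatrix},\qquad c=\begin{pmatrix}y\\0\end{pmatrix}.$$

The matrix $A$ is a compression of the Hermitian involution $\begin{pmatrix}H&D\\D&-H\end{pmatrix}$ to a subspace of dimension $k+1$. That subspace meets both $k$-dimensional eigenspaces, so $W(A)=[-1,1]$.

For $0\le i\le k-2$ we have $e^*DH^iQ(H)^{-1}y=M^{-1}\sum_lx_l^i/\chi'(x_l)=0$. Hence the vector $c'=(Q(H)^{-1}y,\,0)$ satisfies $A^ic'=(H^iQ(H)^{-1}y,\,0)$ for $i\le k-1$. It follows that $Q(A)c'=c$ and $\mathcal K(A,c)=\mathbb C^k\oplus\{0\}$. By (7), (18) and (17),

$$\|s\|=|e^*D(zI-H)^{-1}y|=\frac{|Q(z)|}{M|\chi(z)|}=2\rho\Big|\frac{Q(z)}{p(z)}\Big|=\frac{2u(z)}{1-\rho^2}.\qquad\square$$

Any example for one shifted system embeds into (1). Write the shift $z\in F_\mu$ as $z=-\sum_{\nu\ne\mu}t_\nu$ with $t_\nu\in E_\nu$. For $\nu\neq\mu$, take $c_\nu$ to be an eigenvector of $A_\nu$ with eigenvalue $t_\nu$. Then $G_\nu=0$ and $B_\mu=-z$, so $\|r\|$ equals the norm of the shifted residual. Together with Theorems 3.3 and 3.5, this proves the following.

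**Corollary 5.2.** *Fix intervals $E_\mu=[\alpha_\mu,\beta_\mu]$ with $\sum_\mu\alpha_\mu>0$, and fix the poles. Let $\mathcal W$ be the supremum of $\|r\|/\|c\|$ over Hermitian $A_\mu$ with $W(A_\mu)=E_\mu$ and $c=c_d\otimes\cdots\otimes c_1\neq0$, with $\operatorname{span}V_\mu=\mathcal K(A_\mu,c_\mu)$. Then*

$$\max_\mu\eta_\mu\le\mathcal W\le\min\Big\{\Big(\sum_\mu\eta_\mu^2\Big)^{1/2},\ \max_\mu\xi_\mu\Big\}.$$

For $d=2$, this determines $\mathcal W$ within a factor $\sqrt2$ for every choice of poles. For standard Krylov subspaces with all $\kappa_{R,\mu}\ge2$, Corollary 4.1 gives $\xi_\mu\le2\sqrt2\,\eta_\mu$, so $\mathcal W$ is determined within $2\sqrt2$ for every $d$. For extended Krylov subspaces with equal intervals and $d\le1+\sqrt\kappa$, we have $\kappa^{1/4}\in I_\mu$. The order $\kappa^{1/4}$ in Corollary 4.2 is then optimal.

The last result concerns non-Hermitian problems. Its part (d) is a standard duality argument, included for completeness.

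**Proposition 5.3.**

*(a) For every elliptical disk $E$ and every $z\notin E$, equality holds in (10) with $k=1$ for some $A$ with $W(A)=E$ and some $c\ne0$.*

*(b) For every $d$ there is a problem with $\|r\|^2=\|c\|^2\sum_\mu\eta_\mu^2$ and $\eta_1=\dots=\eta_d>0$.*

*(c) Already for $d=2$, the constant $C_{\rm Cr}$ in (12) cannot be replaced by a number less than $2$.*

*(d) For any sets satisfying (5) and any poles, there is a problem with $W(A_\mu)\subset E_\mu$, $c\neq0$ of rank one and $\operatorname{span}V_\mu=\mathcal K(A_\mu,c_\mu)$ such that $\|r\|\ge\|c\|\max_\mu\gamma_\mu$.*

*Proof.* (a) After an affine change of variable, $\psi(w)=w+q/w$ with $0\le q<1$. Take

$$A=\begin{pmatrix}0&2\\2q&0\end{pmatrix},\qquad c=\frac{(1,w)^T}{\sqrt{1+|w|^2}},\qquad w=\phi(z).$$

Then $W(A)=E$, and

$$\|Ac-(c^*Ac)c\|=\frac{2|w^2-q|}{1+|w|^2},\qquad|z-c^*Ac|=\frac{(|w|^2-1)\,|w^2-q|}{|w|\,(1+|w|^2)}.$$

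The quotient of these quantities is $\|s\|=2\rho/(1-\rho^2)$.

(b) Take $A_\mu=\begin{pmatrix}1&\mathrm i\\\mathrm i&1\end{pmatrix}$, $E_\mu=1+\mathrm i[-1,1]$, $c_\mu=e_1$ and $k_\mu=1$. Then $y=1/d$ and $\|G_\mu\|=1$, so $\|r\|^2=1/d$. The level curves of $\rho_\mu$ are ellipses with horizontal semi-axis $(1-\rho_\mu^2)/(2\rho_\mu)$. The first to meet $F_\mu$ has horizontal semi-axis $d$, and hence $\eta_\mu=1/d$.

(c) Let $E_1=[-1,1]$, with poles $\infty$ and $2$. Let $A_2=-2I+2\varepsilon e_2e_1^T$ be of order two, with $c_2=e_1$ and two infinite poles. Then $V_2=I$, the set $E_2=W(A_2)$ is the disk of radius $\varepsilon$ about $-2$, and $\eta_2=O(\varepsilon^2)$.

Near $z=2$ we have

$$\frac{2u_1(z)}{1-\rho_1(z)^2}=K|z-2|+O(|z-2|^2)$$

for a constant $K>0$. Thus $\eta_1=K\varepsilon+O(\varepsilon^2)$.

Choose $A_1$ and $c_1$ from Proposition 5.1 for $z=2+\varepsilon$. Then $S_1$ is a unit vector times a scalar function $s_\varepsilon$, with $s_\varepsilon(2)=0$ and $|s_\varepsilon(2+\varepsilon)|=K\varepsilon+O(\varepsilon^2)$. By (10) and Cauchy's estimate, $s_\varepsilon''$ is bounded near $2$, uniformly in $\varepsilon$. Hence $|s_\varepsilon'(2)|=K+O(\varepsilon)$, and

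$$\|r\|=\|s_\varepsilon(-A_2)e_1\|=2\varepsilon|s_\varepsilon'(2)|=2K\varepsilon+O(\varepsilon^2).$$

So $\|r\|/(\eta_1^2+\eta_2^2)^{1/2}\to2$ as $\varepsilon\to0$.

(d) Fix $\mu$ and a point $z\in F_\mu$ with $u_\mu(z)=\gamma_\mu>0$, and omit $\mu$. The maximum principle, applied to $R/(\phi\cdot(b\circ\phi))$, gives $u(z)|R(z)|\le\max_E|R|$ for all $R\in\mathcal P_k/Q$. By finite-dimensional duality,

$$u(z)R(z)=\sum_lm_lR(x_l)\qquad\text{for all }R\in\mathcal P_k/Q,$$

with finitely many $x_l\in E$ and $\sum_l|m_l|\le1$. Take $A=\operatorname{diag}(x_l)$ and $c=(\sqrt{|m_l|})_l$, so that $\|c\|\le1$. The shifted residual has the form $s=R(A)c$ with $R\in\mathcal P_k/Q$ and $R(z)=1$. The Cauchy–Schwarz inequality gives $u(z)\le\|c\|\,\|s\|\le\|s\|/\|c\|$. Now embed this example into (1) as above. □

## 6 Conclusions

A single estimate for shifted systems, Proposition 3.2, improves both the general and the Hermitian residual bound of [3] and extends them to block subspaces. Its weight $2/(1-\rho^2)$ is attained on real intervals at real shifts for all poles, and on ellipses at all shifts for $k=1$. In the tensor bound, neither the constant $2$ nor the sum of squares can be reduced in general. For Hermitian positive definite problems, a second bound involves only a maximum over the directions.

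We do not claim that the weight is optimal for every individual convex set. In particular, finding the best prefactor near a corner of the field of values is left open.

## References

[1] B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Math. Acad. Sci. Paris*, 340:855–860, 2005.

[2] B. Beckermann. An error analysis for rational Galerkin projection applied to the Sylvester equation. *SIAM J. Numer. Anal.*, 49:2430–2450, 2011.

[3] B. Beckermann, D. Kressner, and C. Tobler. An error analysis of Galerkin projection methods for linear systems with tensor product structure. *SIAM J. Numer. Anal.*, 51:3307–3326, 2013. Numbering refers to the preprint of July 2, 2013.

[4] B. Beckermann and L. Reichel. Error estimates and evaluation of matrix functions via the Faber transform. *SIAM J. Numer. Anal.*, 47:3849–3883, 2009.

[5] A. A. Casulli. Tensorized block rational Krylov methods for tensor Sylvester equations. arXiv:2306.00705, 2023.

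[6] A. A. Casulli and L. Robol. An efficient block rational Krylov solver for Sylvester equations with adaptive pole selection. *SIAM J. Sci. Comput.*, 46:A798–A824, 2024.

[7] T. Chen and D. Persson. Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160, 2026.

[8] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38:649–655, 2017.

[9] B. Delyon and F. Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France*, 127:25–41, 1999.

[10] V. Druskin, L. Knizhnerman, and V. Simoncini. Analysis of the rational Krylov subspace and ADI methods for solving the Lyapunov equation. *SIAM J. Numer. Anal.*, 49:1875–1898, 2011.

[11] S. Jin. The numerical range is a 2-spectral set. Preprints.org, doi:10.20944/preprints202607.1919.v4, 2026.

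[12] L. Knizhnerman and V. Simoncini. Convergence analysis of the extended Krylov subspace method for the Lyapunov equation. *Numer. Math.*, 118:567–586, 2011.

[13] D. Kressner and C. Tobler. Krylov subspace methods for linear systems with tensor product structure. *SIAM J. Matrix Anal. Appl.*, 31:1688–1714, 2010.

[14] E. Lorist and F. L. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.

[15] OpenAI. The complete Crouzeix theorem: optimal similarity and a common positive boundary representation. Preprint, github.com/openai/math, 2026.

[16] Ch. Pommerenke. *Univalent Functions*. Vandenhoeck & Ruprecht, Göttingen, 1975.

[17] M. Putinar and S. Sandberg. A skew normal dilation on the numerical range of an operator. *Math. Ann.*, 331:345–357, 2005.

[18] V. Simoncini and V. Druskin. Convergence analysis of projection methods for the numerical solution of large Lyapunov equations. *SIAM J. Numer. Anal.*, 47:828–843, 2009.

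[19] F. Xue and T. Zhang. Sketched tangential rational Krylov methods for large Sylvester and Riccati equations. arXiv:2612.00955, 2026.
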